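# Optimal Quantum Strategies in Long $(n,2)\mapsto1$ Random Access Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,2)\mapsto1$ random access code (RAC), a word of $n$ bits is stored in one two-level system, from which a receiver guesses a randomly chosen bit. The optimal classical strategies are known for every $n$. In this work, we determine the structure of the qubit strategies that maximize the average success probability, for all sufficiently large $n$ and with arbitrary measurements allowed. If such an $n$ is an odd multiple of three, the optimal strategy is unique up to symmetry and uses each Pauli measurement $n/3$ times, which gives the quantum value exactly. For every other large $n$, each optimal strategy uses exactly five distinct measurements, whose angles and multiplicities we find to leading order. We also obtain the optimal value up to an error $O(n^{-7/2}\ln n)$. The proof does not give an explicit threshold for $n$.

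## 1. Introduction

Once a task is known to benefit from quantum resources, the next question is how to perform it optimally. The answer fixes the size of the advantage. It also underlies device certification, since observing the optimal score reveals which states and measurements were used [1, 2].

Random access codes are a basic test case. In an $(n,d)\mapsto1$ RAC, Alice encodes $n$ letters from an alphabet of size $d$ in one $d$-level system, and Bob guesses a letter chosen at random. Quantum RACs (QRACs) go back to Refs. [3, 4]. Following Ref. [5], one usually allows shared randomness and maximizes the average success probability.

The classical problem is solved. Majority encoding with identity decoding was proved optimal for $d=2$ in Ref. [5] and conjectured to be optimal for all $d$ in Ref. [6]. Ambainis, Kravchenko, Sazim, Bae and Rai [7] proved the conjecture and characterized the optimal classical strategies. They also found quantum advantages with only two distinct measurements, and asked how useful further measurements are when $n>3$.

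Much less is known about quantum optimality. The exactly solved single-system cases listed in Ref. [8] are $(2,d)\mapsto1$ [9] and $(3,2)\mapsto1$ [5]. Other exact results concern messages of several qubits [10, 11].

The closest earlier work is by Ambainis, Leung, Mančinska and Ozols [5]. They reduced the qubit problem to maximizing the mean length of a randomly signed sum of $n$ unit vectors. They proved the upper bound $\frac12+\frac1{2\sqrt n}$, which is not tight for $n>3$, and obtained the asymptotic value $\frac12+\sqrt{2/(3\pi n)}$ from random measurements. They also studied repeated Pauli measurements, observed a pattern of period six in their performance, and searched numerically for optimal codes at small $n$. Optimality was left open.

In this work, we show that for all sufficiently large $n$ an optimal qubit strategy uses exactly three distinct measurements if $n\equiv3\pmod 6$, and exactly five otherwise (Theorem 1). In the first case they are the Pauli measurements, used equally often. To our knowledge, this is the first exact solution for a fixed quantum system and infinitely many word lengths. We also expand the optimal value in every residue class (Theorem 2). For long binary words, this answers the question of Ref. [7] on the number of measurements.

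The reason is arithmetic. All decodings with isotropic second moments have the same value through the first two orders of the bias. At the next order, a lattice sum rewards orthogonal directions that are each used an odd number of times. Isotropy and three odd multiplicities are compatible only when $n\equiv3\pmod6$. Otherwise, two axes are used slightly too often, and isotropy is nearly restored by splitting each of them into a pair tilted towards the third axis.

We use several classical ideas. The Fourier formula for a mean length is the one behind Haagerup's work on Khintchine's inequality [12]. Lemma 1 is an Edgeworth expansion [13], and Lemma 2 starts with a level-set estimate in the manner of Halász [14]. Our treatment of lattice sums by theta functions follows the literature on ionic crystals [15, 16].

Sec. 2 describes the scenario. In Sec. 3, we expand the value of a strategy for long words. In Sec. 4, we find the optimal strategies. Sec. 5 compares the results with earlier ones, and Sec. 6 concludes. Two lemmas are proved in the appendices.

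## 2. Random Access Codes

Alice receives a uniformly random word $x\in\{0,1\}^n$ and sends a qubit state $\rho_x$. Bob receives a uniformly random index $j$ and applies a positive-operator-valued measure $\{\Pi^j_0,\Pi^j_1\}$. The value of this strategy is

$$\overline{\mathrm P}=\frac1{n2^n}\sum_{x}\sum_{j=1}^n\operatorname{tr}\big[\rho_x\Pi^j_{x_j}\big].$$

Shared randomness only produces mixtures of such strategies, and a mixture is optimal exactly when almost all its components are. We therefore describe the components. The maximum of $\overline{\mathrm P}$ is also the best worst-case success probability with shared randomness [5]. Two measurements count as the same if they differ by an exchange of outcomes.

We recall the reduction of Ref. [5]. Write $\Pi^j_0-\Pi^j_1=c_j\mathbb 1+v_j\cdot\vec\sigma$, where $|c_j|+|v_j|\le1$. Put $\varepsilon_j=(-1)^{x_j}$ and $S=\sum_j\varepsilon_jv_j$. The terms $c_j$ average to zero, and Alice's best Bloch vector is $S/|S|$. Hence

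$$\overline{\mathrm P}=\frac12+\frac{F(v)}{2n},\qquad F(v)=\mathbb E|S|.\tag{1}$$

As a function of one $v_j$ in the unit ball, $F$ is convex. It is not constant, since $|y+w|+|y-w|>2|y|$ for a nonzero $w\perp y$. So it has no interior maximum, and every optimal measurement is projective, with $|v_j|=1$.

From now on, a *decoding* is a list $v=(v_1,\dots,v_n)$ of unit vectors. Rotations, permutations and sign changes of the $v_j$ preserve its value.

## 3. Quantum values in $(n,2)\mapsto1$ random access codes

We consider sequences of decodings with $n\to\infty$. We pass to subsequences freely, so bounded quantities may be assumed to converge.

### 3.1 Expansion of the value

For a decoding $v$, define

$$\phi(t)=\prod_j\cos(\pi t\cdot v_j),\qquad \Delta=\sum_jv_jv_j^T-\frac n3I,\qquad \mu_v=\frac1{2n}\sum_j(\delta_{v_j}+\delta_{-v_j}).$$

We write $|\Delta|$ for the Frobenius norm. Since $\Delta$ is traceless, $|\Delta|^2\ge\frac32\Delta_{aa}^2$ for each $a$. For real $x$, let $\|x\|$ be the distance to the nearest integer, and recall that

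$$|\cos\pi x|\le e^{-\pi^2\|x\|^2/2}.\tag{2}$$

Let $W(\mu)=\iint P_4(w\cdot w')\,d\mu(w)\,d\mu(w')$, where $P_4(x)=(35x^4-30x^2+3)/8$. By the addition formula for spherical harmonics, $W$ is a positive semidefinite quadratic form.

It is convenient to smooth the norm at the origin. Fix a smooth radial function $\nu(y)\ge|y|$ with equality for $|y|\ge1$. For a small constant $\rho$, chosen after Lemma 2, put

$$\psi(y)=\rho\,\nu(y/\rho)-|y|,\qquad \widetilde F(v)=F(v)+\mathbb E\psi(S)\ \ge F(v).$$

We shall maximize $\widetilde F$ and show at the end that $\widetilde F=F$ at its maximizers.

Write $\psi(y)=\pi^{-3}\int\hat\psi(t)\cos(\pi t\cdot y)\,dt$ and $\kappa(t)=|t|^{-4}-\hat\psi(t)$. The function $\hat\psi$ is smooth and radial. Away from zero, $\kappa$ is a multiple of the Fourier transform of the smoothed norm, whose derivatives of order $m$ are $O((1+|y|)^{1-m})$. Hence $\kappa$ and all its derivatives decay faster than any power of $|t|$. The identity $|y|=\pi^{-3}\int(1-\cos\pi t\cdot y)|t|^{-4}dt$ gives

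$$\widetilde F(v)=\pi^{-3}\int_{\mathbb R^3}\big(|t|^{-4}-\kappa(t)\phi(t)\big)\,dt.\tag{3}$$

**Definition 1** (Excess of a decoding). The excess $\mathcal E=\mathcal E(v)$ is defined by

$$\widetilde F(v)=\sqrt{\frac{8n}{3\pi}}\left[1+\frac3{20n}+\frac1{n^2}\Big(\frac{83}{1120}+\frac9{\pi^4}\,\mathcal E\Big)\right].$$

Set $\gamma=\pi^4/60$, $\beta=2\pi^4/735$ and $\omega_n=(\pi n/6)^{3/2}$.

**Lemma 1.** *If $\Delta=o(n)$, then*

$$\mathcal E=-\gamma|\Delta|^2-\beta\Big(W(\mu_v)-\frac7{12}\Big)+\hat\psi(0)-\omega_n\int_{|t|>1/4}\kappa\phi\,dt+\frac rn,\tag{4}$$

*where $r=O(1+|\Delta|^3)$. If $\Delta$ and $\mu_v$ converge, then $r$ converges to a number determined by their limits.*

*Proof.* Put $\Sigma=I/3+\Delta/n$ and $p_i(x)=\int(x\cdot w)^i\,d\mu_v(w)$. For $t=x/\sqrt n$ with $|t|\le1/4$, we have $|\phi|\le e^{-|x|^2}$ and

$$\phi=e^{-\pi^2x^T\Sigma x/2}\Big[1-\frac{\pi^4p_4}{12n}+\frac1{n^2}\Big(\frac{\pi^8p_4^2}{288}-\frac{\pi^6p_6}{45}\Big)+\cdots\Big].$$

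Every correction vanishes to fourth order at $x=0$, so Laplace's method applies. With $\kappa\phi$ cut off at $|t|=1/4$, Eq. (3) becomes

$$\sqrt{8n/(3\pi)}\,\big(F_0+F_1/n+F_2/n^2+F_3/n^3+O(n^{-4})\big),$$

where the $F_i$ are smooth functions of finitely many moments of $\mu_v$.

On the unit sphere, $p_6$ has mean $1/7$ and $(x^T\Delta x)^2$ has mean $2|\Delta|^2/15$. The decomposition of $p_4$ into spherical harmonics is

$$p_4(x)=\frac15+\frac6{7n}x^T\Delta x+\frac8{35}\int P_4(x\cdot w)\,d\mu_v(w),$$

and the last integral has mean square $W/9$. Integration in polar coordinates now gives

$$F_0=1-\frac{3|\Delta|^2}{20n^2}+O(|\Delta/n|^3),\qquad F_1=\frac3{20}+O(|\Delta/n|^2),$$

$$F_2=\frac9{35}-\frac{135}{32}\Big(\frac1{25}+\frac{64W}{11025}\Big)+\frac9{\pi^4}\hat\psi(0)+O(|\Delta/n|).$$

This proves Eq. (4). One more term of each Taylor expansion in $\Delta/n$ gives the last assertion. ∎

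Suppose that $\Delta=o(n)$ and $\mu_v\to\mu$. Then $\mu$ is *isotropic*, that is, it is even and $\int ww^Td\mu=I/3$. Let $L$ be the closed subgroup of $\mathbb R^3$ generated by the support of $\mu$, and let

$$\Lambda=\{t:\ t\cdot w\in\mathbb Z\text{ for all }w\in L\}.$$

Nonzero elements of $\Lambda$ have length at least one. Define

$$U_\Lambda(\xi)=-\sum_{t\in\Lambda\setminus0}\frac{\cos\pi t\cdot\xi}{|t|^4},\qquad \widetilde U_\Lambda(\xi)=\hat\psi(0)-\sum_{t\in\Lambda\setminus0}\kappa(t)\cos\pi t\cdot\xi .$$

**Lemma 2.** *Let $\Delta=o(n)$ and $\mu_v\to\mu$, and put $Q(t)=\sum_j\|t\cdot v_j\|^2$.*

*(i) For each $c>0$, the measures $\omega_ne^{-cQ(t)}dt$ have uniformly bounded mass on unit balls. They tend to zero on compact sets disjoint from $\Lambda$.*

*(ii) Along a subsequence, $\omega_n\phi\,dt$ converges vaguely to $\sum_{t\in\Lambda}\chi(t)\delta_t$, where $\chi(t)=\mathbb E\cos\pi t\cdot\xi$ for some random vector $\xi$.*

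*(iii) If $\mathcal E$ is bounded below, then $\Delta$ is bounded. Along a subsequence with $\Delta\to\Delta_\infty$,*

$$\lim\mathcal E=\mathbb E\widetilde U_\Lambda(\xi)-\gamma|\Delta_\infty|^2-\beta\big(W(\mu)-\tfrac7{12}\big).\tag{5}$$

*Proof.* Let $t_0$ minimize $Q$ on a closed ball of radius $1/4$. For $t$ in this ball and large $n$,

$$n|t-t_0|^2/4\le Q(t-t_0)\le2Q(t)+2Q(t_0)\le4Q(t).$$

This bounds the mass. Moreover, $Q/n$ converges locally uniformly to $\int\|t\cdot w\|^2d\mu(w)$, which vanishes only on $\Lambda$. This proves (i).

By (i) and Eq. (2), a vague limit exists and is supported on $\Lambda$. Dominated convergence gives $\chi(0)=1$. The limit is positive definite because $\phi$ is a characteristic function. Testing against narrow bumps shows that $\chi$ is positive definite on $\Lambda$, and Bochner's theorem gives (ii).

The integral term in Eq. (4) is bounded by (i), and $r/n=o(1+|\Delta|^2)$. Hence $\Delta$ is bounded, and Eq. (5) follows from (i) and (ii). ∎

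We now choose $\rho$. By Poisson summation, $\widetilde U_\Lambda-U_\Lambda$ is a multiple of the periodization of $\psi$ over $2L$. It therefore vanishes at distance at least $\rho$ from $2L$.

Closer to $2L$, both $|U_\Lambda(\xi)-U_\Lambda(0)|$ and $|\widetilde U_\Lambda-U_\Lambda|$ are $O(\rho)$, uniformly in $\Lambda$. This holds because $\Lambda$ is $1$-separated and $|\hat\psi(t)|\le C\rho^4(1+\rho|t|)^{-4}$. We fix $\rho\le1/2$ so small that

$$\widetilde U_\Lambda(\xi)\le U_\Lambda(0)+1\le1\quad\text{whenever}\quad\operatorname{dist}(\xi,2L)<\rho.\tag{6}$$

### 3.2 Lattice sums

Let $\mu_0$ be the uniform measure on $\pm e_1,\pm e_2,\pm e_3$, which describes the Pauli measurements. It has $W(\mu_0)=7/12$ and $\Lambda=\mathbb Z^3$. For this lattice we omit the subscript of $U$ and $\widetilde U$.

We need the alternating sums $m_i=-\sum_{k\in\mathbb Z^i\setminus0}(-1)^{k_1+\dots+k_i}|k|^{-4}$. With $\mathsf G$ denoting Catalan's constant, their values are [15]

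$$m_1=\frac{7\pi^4}{360}=1.8940\ldots,\qquad m_2=\frac{\pi^2\mathsf G}3=3.0134\ldots,\qquad m_3=3.8631\ldots$$

Poisson summation in the first two coordinates gives

$$f(\eta):=U(1,1,1+\eta)=m_2+\sum_{k\ge1}(-1)^{k+1}f_k\cos\pi k\eta,\qquad f_k=\frac{2\pi^2}k\sum_{g\in(2\mathbb Z+1)^2}|g|\,K_1(\pi k|g|),$$

where $K_1$ is the modified Bessel function. The series for $f_k$ have positive terms and converge exponentially. They give

$$f_1=0.8531\ldots,\qquad f_2=0.00338\ldots,\qquad\sum_{k\ge2}k^4f_k<0.056,\qquad b:=\sum_{k\ge1}(-1)^{k+1}k^2f_k=0.8397\ldots\tag{7}$$

They also give $m_3=f(0)$, so that $m_3-m_2<0.85$.

Next we bound $U$ at all points. With $q=e^{-\tau}$, Jacobi's triple product reads

$$\vartheta_\tau(\eta):=\sum_{k\in\mathbb Z}(-1)^kq^{k^2}\cos\pi k\eta=\prod_{i\ge1}(1-q^{2i})\big[(1-q^{2i-1})^2+2q^{2i-1}(1-\cos\pi\eta)\big].\tag{8}$$

Let $\mathbf 1=(1,1,1)$. Since $|t|^{-4}=\int_0^\infty\tau e^{-\tau|t|^2}d\tau$, we have $U(\mathbf 1+\eta)=\int_0^\infty\tau\big(1-\prod_a\vartheta_\tau(\eta_a)\big)d\tau$. Thus $m_3-U(\mathbf 1+\eta)$ is a power series in the three variables $1-\cos\pi\eta_a$. Its coefficients are nonnegative, and the linear ones equal $b$. Discarding terms gives

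$$\widetilde U(\mathbf 1+\eta)\le f(\eta_3)-b\sum_{a=1}^2(1-\cos\pi\eta_a)\le m_3-b\sum_{a=1}^3(1-\cos\pi\eta_a).\tag{9}$$

This also holds where $\widetilde U\ne U$, since there $\widetilde U\le-5$ by Eq. (6).

The following lemma, proved in Appendix A, will exclude every limit other than $\mu_0$.

**Lemma 3.** *If $\mu$ is isotropic and is not a rotation of $\mu_0$, then*

$$\max_\xi\widetilde U_\Lambda(\xi)-\beta\big(W(\mu)-\tfrac7{12}\big)<m_2.$$

### 3.3 Decodings close to the Pauli measurements

Assume that $\mu_v\to\mu_0$ and that $\Delta$ is bounded. After sign changes, assign each $v_j$ to a group $G_a$ such that $v_{ja}=\max_{a'}|v_{ja'}|$. Let $\mathbf n=(n_1,n_2,n_3)$ be the group sizes, and let $B$ be the matrix whose columns are the group means. Then $B\to I$. After a rotation tending to the identity, we may take $B$ symmetric. Write

$$v_j=B(e_a+u_j)\quad(j\in G_a),\qquad Y=\sum_j\varepsilon_ju_j,\qquad\Gamma=\sum_ju_ju_j^T.$$

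The $u_j$ sum to zero in each group, and $\Gamma=o(n)$. We have $S=B(N+Y)$, where $N_a=\sum_{j\in G_a}\varepsilon_j$ has the parity of $n_a$. Therefore, for $k\in\mathbb Z^3$,

$$\phi(B^{-1}k)=(-1)^{k\cdot\mathbf n}\prod_j\cos(\pi k\cdot u_j)=\mathbb E\cos\pi k\cdot(\mathbf n+Y).\tag{10}$$

We use the notation

$$D=\Gamma_{11}+\Gamma_{22},\qquad s=\Gamma_{33},\qquad\zeta=(1+\operatorname{tr}\Gamma)/n,\qquad Z=B^{-2}-I.$$

The unit lengths of the $v_j$ and the definition of $\Delta$ give

$$1-(B^2)_{aa}=\frac1{n_a}\sum_{j\in G_a}|Bu_j|^2,\qquad\frac n3Z=\operatorname{diag}\Big(n_a-\frac n3\Big)+\Gamma-B^{-1}\Delta B^{-1}.\tag{11}$$

The first identity controls the diagonal of $Z=I-B^2+O(|Z|^2)$, and the second controls its other entries. Hence $Z=O(\zeta)$ and $n_a=n/3+O(n\zeta)$. Also $Z_{aa}\ge1/(B^2)_{aa}-1\ge0$.

If $u_{j1}$ and $u_{j2}$ are small, then so is $u_{j3}$, because $|v_j|=1$. Thus, when $D$ is bounded, only boundedly many $|u_j|$ exceed any fixed positive number.

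**Lemma 4.** *Let $k\in\mathbb Z^3$ and $q=k^T\Gamma k$. If $q$ is bounded, then $\chi(k)=\lim\phi(B^{-1}k)$. If $q\to\infty$ and $|k\cdot u_j|\le3/4$ for all but boundedly many $j$, then $\chi(k)=0$.*

*Proof.* Take $t=B^{-1}(k+h)$ with $h$ small. For $j\in G_a$, put $\theta_j=t\cdot v_j-k_a=h_a+(k+h)\cdot u_j$. Then

$$\sum_j\theta_j^2=\sum_an_ah_a^2+(k+h)^T\Gamma(k+h)\ge n|h|^2/4+q/2.$$

In both cases, all but boundedly many $j$ have $|\theta_j|\le4/5$, and so $\|\theta_j\|\ge|\theta_j|/4$. Hence $|\phi(t)|\le Ce^{-c(n|h|^2+q)}$. This proves the second assertion and permits dominated convergence in the first.

Now let $q$ be bounded and $h=x/\sqrt n$. The boundedly many factors with $|k\cdot u_j|>1/4$ differ by $o(1)$ from their values at $h=0$. Expand the logarithms of the other factors in $h$. The linear term is $-\pi^2h^T\Gamma k+O(|h|)=o(1)$, and the quadratic term tends to $-\pi^2|x|^2/6$. So $\phi(t)=\phi(B^{-1}k)e^{-\pi^2|x|^2/6}+o(1)$. ∎

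**Definition 2** (Regular sequence). A sequence as above is *regular* if $n_1,n_2$ are odd, the parity of $n$ is fixed, $D\to0$, $s\to s_\infty\in[0,\infty]$, and $\Delta$ tends to a diagonal matrix $\Delta_\infty$.

For a regular sequence, $\delta:=\max_j|u_j|\to0$. The equation $|v_j|=1$ reads

$$2u_{ja}+|u_j|^2=1-(B^2)_{aa}+O(\zeta|u_j|)\qquad(j\in G_a).\tag{12}$$

For $i,j\in G_3$, the vector $u_i-u_j$ is orthogonal to $B^2(2e_3+u_i+u_j)=2e_3+o(1)$. Squaring its third coordinate and summing over pairs gives $\sum_{G_3}u_{j3}^2=O(D)$. Together with Eqs. (11) and (12), this yields

$$\begin{gathered}\sum_j|u_j|^4=O(D+n\zeta^2),\qquad\delta^4=O(D+\zeta^2),\qquad nZ_{aa'}=O(\sqrt{Ds})+o(1)\quad(a\ne a'),\\ Z_{33}=O(D/n+\zeta^2),\qquad Z_{11}+Z_{22}=3s/n+O(D/n+\zeta^2).\end{gathered}\tag{13}$$

For such sequences we need one more order of the expansion. The proof is in Appendix B.

**Lemma 5.** *Let $\lambda=3m_2-35\beta/6$, which is positive. For a regular sequence,*

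$$\mathcal E=\mathbb E\widetilde U(\mathbf n+Y)-\gamma|\Delta|^2-\frac{\lambda s}n+\frac rn,\qquad r=O(1)+o(s+nD).$$

*If $s+nD=O(\ln n)$, then $r$ converges to a number that depends only on $\Delta_\infty$, $s_\infty$ and the parity of $n$.*

Since $b\pi^2/2>4$, Eq. (9) gives, for large $n$,

$$\mathbb E\widetilde U(\mathbf n+Y)\le\mathbb Ef(n_3-1+Y_3)-4D.\tag{14}$$

The two sides differ by $O(D)$, because $\widetilde U(\mathbf 1+\eta)$ is smooth and even in each $\eta_a$.

## 4. Optimal quantum strategies

### 4.1 A comparison protocol

Choose odd $n_1,n_2\ge n/3$. Put $n_3=n-n_1-n_2$ and $\sigma=n/3-n_3$. Bob uses $e_3$ for $n_3$ positions. For $a=1,2$, he uses $e_a$ once and each of the vectors

$$\cos\alpha_a\,e_a\pm\sin\alpha_a\,e_3$$

for $(n_a-1)/2$ positions. With $s_a=(n_a-1)\sin^2\alpha_a$, this decoding has

$$s=s_1+s_2,\qquad D=O(s^2/n^2),\qquad\Delta=\operatorname{diag}\big(n_1-\tfrac n3-s_1,\ n_2-\tfrac n3-s_2,\ s-\sigma\big).$$

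To choose the parameters, define

$$H(s)=m_2+\sum_{k\ge1}(-1)^{k+1}f_ke^{-\pi^2k^2s/2},\qquad E_\sigma=\max_{s\ge0}\Big[H(s)-\tfrac32\gamma\,(\sigma-s)_+^2\Big].\tag{15}$$

Here $H(s)$ is the mean of $f$ under a centred Gaussian of variance $s$. By Eq. (7), $H>m_2$, $H'<0$ and $H''>0$. It follows that $E_\sigma>m_2$. For $\sigma>0$ every maximizer lies below $\sigma$, so $E_\sigma$ is strictly decreasing in $\sigma$.

For $\sigma=0$, the maximizer is $s_*=0$ and $E_0=m_3$. For $\sigma\ge4/3$, every maximizer exceeds $\sigma-0.6$, because $m_3-m_2<0.85$. In that range $H''<1<3\gamma$. So the maximizer $s_*$ is unique and satisfies

$$H'(s_*)+3\gamma(\sigma-s_*)=0.\tag{16}$$

*Case $n$ odd.* Let $n_1=n_2$ be the least odd integer that is at least $n/3$. Then $\sigma=0,\frac43,\frac83$ for $n\equiv3,1,5\pmod6$, respectively. Take $s_1=s_2=s_*/2$, and put $\mathcal E_*=E_\sigma$.

*Case $n$ even.* Take $\sigma=\frac2{\pi^2}\ln n+O(1)$ and $s_a=n_a-n/3$, so that $\Delta=0$. Put $\mathcal E_*=m_2$.

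In both cases, Lemma 5 shows that the excess of the protocol tends to $\mathcal E_*$.

### 4.2 Optimization of parameters

From now on, $v$ maximizes $\widetilde F$, and $n$ lies in a fixed class modulo $6$. Thus $\liminf\mathcal E\ge\mathcal E_*\ge m_2$.

Suppose that $n^{-1}\sum_jv_jv_j^T\to\Sigma$. By the central limit theorem, $\widetilde F/\sqrt n$ tends to $\sqrt{8/\pi}$ times the spherical mean of $\sqrt{x^T\Sigma x}$. By Jensen's inequality, this is largest only for $\Sigma=I/3$. Hence $\Delta=o(n)$. Lemmas 2 and 3 now show that $\Delta$ is bounded and that, after a rotation, $\mu_v\to\mu_0$.

**Lemma 6.** *After a permutation of the axes, the sequence is regular. For even $n$, we have $s\to\infty$ and $\Delta\to0$. For odd $n$, the group sizes are those of Sec. 4.1, $s\to s_*$, and $\Delta\to(\sigma-s_*)\operatorname{diag}(\frac12,\frac12,-1)$.*

*Proof.* In this proof, convergent quantities and their limits share the same symbol. Put $c_a=-\chi(e_a)$, and order the axes so that $c_1\ge c_2\ge c_3$. Eqs. (5) and (9) give

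$$\mathcal E_*+\gamma|\Delta|^2\le m_2-\sum_{k\ge1}f_k\chi(ke_3)-b(2-c_1-c_2)\le m_3-b\sum_a(1-c_a).\tag{17}$$

Since $\mathcal E_*\ge m_2$, it follows that

$$\sum_a(1-c_a)+1.93\,|\Delta|^2\le1.013.\tag{18}$$

In particular, $c_2>0.49$. Every coordinate of every $u_j$ has modulus at most $1/\sqrt2+o(1)$, so Lemma 4 applies to $k=e_a$. It shows that $c_a\ne0$ forces $\Gamma_{aa}$ to be bounded. With Eq. (10), it also shows that $c_a=1$ forces $\Gamma_{aa}\to0$ and $n_a$ odd. Hence $D$ is bounded.

If $n\equiv3\pmod6$, then $\mathcal E_*=m_3$, so all $c_a=1$ and $\Delta\to0$. Thus $\Gamma\to0$, and Eq. (11) gives $n_a=n/3$.

If $s\to\infty$, Lemma 4 gives $\chi(ke_3)=0$ for all $k\ge1$. Eq. (17) then forces $n$ to be even, $c_1=c_2=1$ and $\Delta\to0$, as claimed.

It remains to treat bounded $\Gamma$ with $n\not\equiv3\pmod6$. Here $B=I+O(1/n)$, so $\chi(k)=\lim\phi(k)$. Call a coordinate *large* if its modulus exceeds $1/2$. Let $n_a'$ count the vectors whose $a$-th coordinate is large, and put $d_a=\sum_j\|v_{ja}\|^2$. Then

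$$\chi(ke_a)=\lim\,(-1)^{kn_a'}\prod_j\cos(\pi k\|v_{ja}\|),\qquad|c_a|\le e^{-\pi^2d_a/2},\qquad\frac n3+\Delta_{aa}\le n_a'+d_a.\tag{19}$$

*Step 1: no vector has two large coordinates.* Suppose that some vector $w$ of the decoding has large coordinates $a$ and $a'$, and let $l$ be the third index. The function $|\cos\pi x|$ is increasing and concave on $[\frac12,1]$. So the factors that $w$ contributes to $|c_a|$ and $|c_{a'}|$ are each at most $|\cos(\pi\sqrt3/2)|<0.913$. Their sum is at most $2|\cos(\pi/\sqrt2)|<1.212$. If the factors contributed to $|c_ac_{a'}|$ by the other vectors have product at most $p\le1$, it follows that

$$c_a+c_{a'}\le0.913+0.299\,p.\tag{20}$$

Taking $p=1$ and using Eq. (18), we get $c_l\ge0.775$. Thus $n_l'$ is odd. Also $w_l$ is not large, since otherwise $|w_l|<1/\sqrt2$ and $c_l<0.61$.

Suppose that another vector had a large $l$-th coordinate and a second large coordinate. Then $c_l\le0.913$, and we could take $p=0.44$ in Eq. (20). This gives $c_1+c_2+c_3<1.96$, contrary to Eq. (18). So there is no such vector.

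Put $x=|\sum_jv_{jl}^2-n_l'|$ and $p=e^{-\pi^2x/2}$. There are two possibilities.

- If $\sum_jv_{jl}^2\ge n_l'$, then $d_l\ge x$, so $c_l\le p$.
- Otherwise, the vectors with large $l$-th coordinate satisfy $\sum(\|v_{ja}\|^2+\|v_{ja'}\|^2)\ge x$, so Eq. (20) holds with this $p$.

In both cases, $c_1+c_2+c_3\le1.913+0.299p$. Since $n_l'$ is odd and $n\not\equiv3\pmod6$, we also have $|\Delta_{ll}|\ge\frac13-x$. Eq. (18) therefore requires

$$0.299\,e^{-\pi^2x/2}\ge0.074+2.89\,(\tfrac13-x)_+^2.$$

This fails for $x\ge\frac13$. For $x<\frac13$, put $X=\frac{\pi^2}2(\frac13-x)\le\pi^2/6$. The left side is at most $0.0578(1+X+0.94X^2)$, and the right side is at least $0.074+0.118X^2$. The second quadratic exceeds the first for all $X$, which is a contradiction.

Consequently $n_a'=n_a$ and $d_a=\Gamma_{aa}+o(1)$. Since $c_1,c_2>0$, the sizes $n_1$ and $n_2$ are odd.

*Step 2: $c_3\le0.027$.* For even $n$, the size $n_3$ is even, so $c_3\le0$.

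For odd $n$, consider the deficits $\sigma_a=n/3-n_a$. They sum to zero. Modulo $2$, they all equal $\frac43$ if $n\equiv1\pmod 6$, and $\frac23$ if $n\equiv5\pmod6$. By Eq. (19), $d_a\ge\sigma_a+\Delta_{aa}$. So a positive deficit implies $|\Delta_{aa}|\ge0.52$ or $d_a\ge0.146$, and either way $1-c_a+1.93\Delta_{aa}^2>0.51$.

By Eq. (18), exactly one deficit is positive. It is at least the number $\sigma\ge\frac43$ of Sec. 4.1, with equality only for the group sizes chosen there. For this index, $|\Delta_{aa}|\le0.6$ by Eq. (18), so $c_a\le0.027$. The index must therefore be $3$.

*Step 3: comparison with a Gaussian.* Eq. (18) now gives $2-c_1-c_2\le0.04$. In this range $1-c_a\ge-0.97\ln c_a$, so Eq. (19) gives

$$b(2-c_1-c_2)\ge4(d_1+d_2).$$

Each unit vector with exactly one large coordinate satisfies $\|v_{j3}\|^4\le4(\|v_{j1}\|^2+\|v_{j2}\|^2)$. Also $|\cos\theta-e^{-\theta^2/2}|\le\theta^4/8$ for all $\theta$. Hence, in the terms $k\ge2$ of Eq. (17), we may replace the product of cosines by $e^{-\pi^2k^2d_3/2}$. By Eq. (7), the total error is at most $\frac{\pi^4}2\cdot0.056\,(d_1+d_2)\le3(d_1+d_2)$.

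For even $n$, the term $k=1$ is nonpositive. We obtain $\mathcal E_*\le m_2-f_2e^{-2\pi^2d_3}<m_2$, which is impossible.

For odd $n$, we bound the term $k=1$ by Eq. (19) and obtain

$$E_\sigma\le H(d_3)-\gamma|\Delta|^2-(d_1+d_2),\qquad\Delta_{33}\le d_3-\sigma_3.$$

The right side of the first inequality is at most $E_{\sigma_3}\le E_\sigma$. Equality throughout gives $\sigma_3=\sigma$, $d_1=d_2=0$, $d_3=s_*$ and the stated limit of $\Delta$. ∎

The next lemma sharpens $D\to0$. This is what will allow us to remove the smoothing.

**Lemma 7.** *Let $n\not\equiv3\pmod6$. Then $nD\to0$. For odd $n$, $\mathcal E=\mathcal E_*+O(1/n)$. For even $n$, $\mathcal E=\mathcal E_*+O(n^{-1}\ln n)$, both $n_1$ and $n_2$ exceed $n/3$, and*

$$n_1+n_2-\frac{2n}3=s+o(1)=\frac2{\pi^2}\ln n+O(1).$$

*Proof.* Let $n$ be odd. By Eq. (13), $B^{-1}e_3=e_3+o(1/n)$. Since $Z_{33}\ge0$, Eq. (11) gives $\Delta_{33}\le s-\sigma+o(1/n)$. Therefore

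$$H(s)-\gamma|\Delta|^2\le E_\sigma+o(1/n).$$

Expanding the products of cosines and applying the Cauchy–Schwarz inequality give

$$\mathbb Ef(Y_3)=H(s)-\big(\tfrac13H''(s_*)+o(1)\big)\sum_ju_{j3}^4,\qquad\sum_ju_{j3}^4\ge\frac{s_*^2-o(1)}{n_1+n_2}.$$

The protocol $v'$ of Sec. 4.1 attains both inequalities, and Eq. (14), up to $o(1/n)$. Let $r'$ be its remainder in Lemma 5. Since $H''>0$, we obtain

$$0\le n\big(\mathcal E(v)-\mathcal E(v')\big)\le-4nD+r-r'+o(1).$$

The general bound on $r$ gives $nD=O(1)$. Then $r-r'\to0$, and so $nD\to0$. The estimate for $\mathcal E$ follows as well.

Let $n$ be even. Then

$$\mathbb Ef(n_3-1+Y_3)=m_2-\sum_kf_k\prod_j\cos(\pi ku_{j3}).$$

For $k\le1/(2\delta)$, the product lies in $[0,e^{-\pi^2k^2s/2}]$. The other terms sum to $O(\delta^8)$. The protocol therefore has excess $m_2-O(n^{-1}\ln n)$. Comparison with it, using Lemma 5 and Eqs. (13) and (14), gives $s+nD=O(\ln n)$.

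Now $\sum_j|u_j|^4\to0$, and so

$$n(\mathcal E-m_2)\le-(f_1+o(1))\,ne^{-\pi^2s/2}-\lambda s-4nD+r_\infty+o(1),\tag{21}$$

where $r_\infty$ is the limit in Lemma 5. Equality holds for every protocol with $\Delta=0$, $s\to\infty$ and $s=O(\ln n)$. A second comparison with the same protocol gives $s=\frac2{\pi^2}\ln n+O(1)$.

By Eq. (11), $n_a-n/3=\frac n3Z_{aa}+o(1)\ge-o(1)$ for $a=1,2$. This number is a nonzero multiple of $\frac13$, since $n_a$ is odd and $n$ is even. So it is at least $\frac13$. Eqs. (11) and (13) also give $n/3-n_3=s+o(1)$.

Finally, compare $v$ with the protocol that has the same group sizes and $\Delta=0$. All terms of Eq. (21) agree up to $o(1)$, except for $-4nD$. Hence $nD\to0$. ∎

### 4.3 The number of distinct measurements

So far, all $n$ vectors could still be different. To exclude this, we show that they are critical points of a single function on the sphere.

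**Lemma 8.** *There is a smooth function $V$ on the unit sphere, depending on $v$, such that every $v_j$ is a critical point of $V$. Its derivatives of each positive order are bounded uniformly in $n$. Its nonconstant Taylor coefficients at $e_a$ converge to those of the formal series*

$$-2\gamma\,w^T\Delta_\infty w-\sum_{k\in\mathbb Z^3\setminus0}\kappa(k)\chi(k)\ln\cos\big(\pi k\cdot(w-e_a)\big).\tag{22}$$

*Proof.* Fix $t$. Put $y_j=\cos(\pi t\cdot v_j)$ and $J=\{j:|y_j|<1/4\}$. Choose a smooth function $\varphi$ supported in $(-\frac14,\frac14)$ with $\varphi(0)=1$, and define

$$g_t(y)=\frac1y\Big[\phi(t)-\varphi(y)\prod_{j\in J}(y_j-y)\prod_{j\notin J}y_j\Big],\qquad\Omega_t(y)=\int_1^yg_t.$$

The bracket vanishes at $y=0$, so $g_t$ is smooth. It equals $\phi(t)/y$ for $|y|\ge1/4$. For almost every $t$, we have $g_t(y_j)=\prod_{i\ne j}y_i$ for all $j$.

On the support of $\varphi$, the factors $y_j-y$ have modulus at most $1/2$. Hence

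$$\|g_t\|_{C^m[-1,1]}\le C_m\prod_j\max(|y_j|,\tfrac34)\le C_me^{-Q(t)}.$$

Now set

$$V(w)=-\omega_n\int\kappa(t)\,\Omega_t(\cos\pi t\cdot w)\,dt.$$

By Eq. (3), $\nabla V(v_j)$ is the gradient of $\mathcal E$ with respect to $v_j$. Its tangential part vanishes at a maximizer.

For the region $|t|>1/4$, the derivative bounds follow from Lemma 2(i). When $t$ is near $k\in\mathbb Z^3$ and $w$ is near $e_a$, the function $\Omega_t(\cos\pi t\cdot w)$ has the same $w$-derivatives as $\phi(t)\ln|\cos\pi t\cdot w|$. Lemma 2 then gives the sum in Eq. (22).

For $|t|\le1/4$, we have $\Omega_t(\cos\pi t\cdot w)=\phi(t)\ln\cos\pi t\cdot w$. Subtracting the radial function $e^{-\pi^2n|t|^2/6}$ from $\phi$ changes $V$ only by a constant on the sphere. Put $t=x/\sqrt n$. By dominated convergence, what remains converges with all derivatives to

$$-\frac{\pi^2}2\,\mathbb E\Big[\Big(\frac{\pi^2}2x^T\Delta_\infty x+\frac{\pi^4}{36}\sum_ax_a^4\Big)\frac{(x\cdot w)^2}{|x|^4}\Big]=-2\gamma\,w^T\Delta_\infty w+\text{const}.$$

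Here $x$ has density proportional to $e^{-\pi^2|x|^2/6}$, and the quartic term contributes a constant by cubic symmetry. ∎

For $n\not\equiv3\pmod6$ and $a=1,2$, we now put

$$\alpha_a^2=\frac{3s_*}{2n}\quad(n\text{ odd}),\qquad\alpha_a^2=\frac{3n_a-n}n\quad(n\text{ even}).\tag{23}$$

These agree to leading order with the angles of the protocol. In both cases $n\alpha_a^2\ge1$.

**Lemma 9.** *For large $n\equiv3\pmod6$, the vectors within each group coincide. For all other large $n$, the vectors in $G_3$ coincide, while $G_a$ ($a=1,2$) contains exactly two distinct vectors. These are $e_a\pm\alpha_ae_3+o(\alpha_a)$, and each occurs $n/6+o(n)$ times.*

*Proof.* Let $\Psi(\eta)=\mathbb E\widetilde U(\xi+\eta)$. By Lemmas 4 and 6, we may take $\xi=(1,1,\xi_3)$. For odd $n$, $\xi_3-1$ is a centred Gaussian of variance $s_*$. For even $n$, $\xi_3$ is uniform modulo $2$.

The function $\Psi$ is even in each variable and symmetric in the first two. Its quadratic and quartic parts satisfy

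$$\Psi_2(\eta)=-A(\eta_1^2+\eta_2^2)+H'\eta_3^2,\qquad\Psi_4(0,0,z)=\tfrac16H''z^4.$$

Here $A>0$ by Eq. (9). The derivatives of $H$ are taken at $s_*$ for odd $n$ and read as zero for even $n$. Comparing the series of $\ln\cos$ and $\cos$, we find that Eq. (22) equals

$$-2\gamma\,w^T\Delta_\infty w+(\Psi_2-2\Psi_4)(w-e_a)+O(|w-e_a|^6).$$

Its Hessian on the sphere at $e_3$ is negative definite. If $n\equiv3\pmod6$, the same holds at $e_1$ and $e_2$. By Lemma 8, $V$ has at most one critical point in a fixed neighbourhood of each such point. Since $\delta\to0$, the vectors in the corresponding group coincide.

It remains to treat $G_1$ for $n\not\equiv3\pmod6$. The group $G_2$ is handled in the same way.

*There are at most three values.* Write $w=(\sqrt{1-y^2-z^2},y,z)$. The coefficient of $z^2$ in the limiting series vanishes. This follows from Eq. (16) for odd $n$ and is immediate for even $n$. The series is even in $y$ and in $z$, and up to a constant it equals

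$$-Ay^2-\big(\tfrac14A+\tfrac13H''\big)z^4+O(y^4+y^2z^2+z^6).$$

In a fixed neighbourhood of $e_1$, the equation $\partial_yV=0$ therefore defines a curve $y=y(z)$ with uniformly bounded derivatives. Let $P(z)=V(y(z),z)$. Then $P''(0)\to0$, and $P^{(4)}\le-c<0$ on a fixed interval about zero. All vectors of $G_1$ lie on this curve at zeros of $P'$. By Rolle's theorem, there are at most three such zeros.

*There are at least two values.* Write $\alpha=\alpha_1$. Eq. (11) and Lemmas 6 and 7 give $1-(B^2)_{11}=\alpha^2+o(1/n)$. Since $D=o(1/n)$, Eq. (12) implies

$$\sum_{j\in G_1}(u_{j3}^2-\alpha^2)^2=o(n\alpha^4),\qquad\text{hence}\qquad\sum_{j\in G_1}(|u_{j3}|-\alpha)^2=o(n\alpha^2).$$

The $u_{j3}$ sum to zero, and $v_{j3}=u_{j3}+o(\alpha)$. So, for each sign, $n/6+o(n)$ vectors have $z=\pm\alpha(1+o(1))$. In particular, there are zeros $z^\pm\sim\pm\alpha$ of $P'$, each occupied by at least $n/20$ vectors.

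*Three values are impossible.* Suppose that $z_1<z_2<z_3$ are all occupied, and put $\ell=z_3-z_1$. Then $z_1<0<z_3$, and $\alpha\le\ell=O(n^{-1/4})$ by Eq. (13). Let $z'$ be whichever of $z_1,z_3$ is farther from $z_2$. By the interpolation remainder formula, $P'(z)$ equals $\prod_i(z-z_i)$ times a value of $P^{(4)}/6$. Integrating, we get

$$P(z')-P(z_2)\ge c'\ell^4$$

for a constant $c'>0$.

We construct a better decoding $v'$. Move one vector from $z_2$ to $z'$. Also move $K=\lfloor n/30\rfloor$ other vectors at each of $z^\pm$ along the curve by $h^\pm$, where

$$K(h^++h^-)=z_2-z',\qquad2K(z^+h^++z^-h^-)=z_2^2-z'^2.$$

Then $Kh^\pm=O(\ell^2/\alpha)$. Since $n\alpha^2\ge1$, we get $h^\pm=o(\alpha)$ and $K(h^\pm)^2=O(\ell^4)$. As $P'(z^\pm)=0$ and $P''=o(1)$ nearby,

$$\sum_j\big(V(v_j')-V(v_j)\big)\ge(c'-o(1))\ell^4.\tag{24}$$

The move preserves $\sum z$ and changes $\sum z^2$ by $O(\ell^4)$. By Taylor's formula along the curve, it changes $\sum_jg(v_j)$ by $O(\ell^3\|\nabla g\|_{C^2})$ for any function $g$ that is smooth near the arc $|z|\le2\ell$.

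We compare Eq. (24) with the change in $\mathcal E$. The region $|t|>n^{1/20}$ contributes $O(n^{-10})$ to both, by the decay of $\kappa$. The region $|t|\le n^{1/20}$, $\|t_1\|>1/10$ is also negligible, since there $Q(t)\ge cn$ for both decodings. For all other $t$, we have $|\cos\pi t\cdot w|\ge1/2$ along the arc. The move then multiplies $\phi(t)$ by $e^{R(t)}$, where

$$R(t)=\sum_j\ln\left|\frac{\cos\pi t\cdot v_j'}{\cos\pi t\cdot v_j}\right|=O\big(\ell^3(|t|^2+|t|^3)\big)=o(1).$$

On this region, the change in $\mathcal E$ is $-\omega_n\int\kappa\phi\,(e^R-1)$, while the change in $\sum_jV(v_j)$ is $-\omega_n\int\kappa\phi R$. By Lemma 2(i), they differ by $O(\ell^6)$. So Eq. (24) gives $\mathcal E(v')>\mathcal E(v)$, a contradiction.

Thus exactly the two points $z^\pm$ are occupied. Their second coordinates are $O(\sqrt D+\zeta)=o(\alpha)$, which completes the proof. ∎

### 4.4 Optimal strategies and values

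The lemmas now combine into the main results. Recall that $s_*$ is the maximizer in Eq. (15), with $\sigma=\frac43$ for $n\equiv1\pmod 6$ and $\sigma=\frac83$ for $n\equiv5\pmod6$.

**Theorem 1.** *There is an $n_0$ such that the following holds for all $n\ge n_0$. Every optimal $(n,2)\mapsto1$ quantum strategy uses projective measurements, and encodes each word in the pure state with Bloch vector $S/|S|$. Up to a unitary, a permutation of the positions and exchanges of outcomes, its measurements are as follows.*

*(i) If $n\equiv3\pmod6$, they are the three Pauli measurements, each used $n/3$ times.*

*(ii) Otherwise, there are exactly five distinct measurements. Their Bloch vectors are $e_3$ and*

$$w_a^\pm=e_a\pm\alpha_ae_3+o(\alpha_a)\qquad(a=1,2),$$

*with $\alpha_a$ given by Eq. (23). Each $w_a^\pm$ is used $n/6+o(n)$ times, and the total number $n_a$ of uses of the pair $w_a^\pm$ is odd. For odd $n$, both $n_1$ and $n_2$ equal the least odd integer above $n/3$. For even $n$, both exceed $n/3$, and*

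$$n_1+n_2=\frac{2n}3+\frac2{\pi^2}\ln n+O(1).$$

*Proof.* Every sequence of maximizers of $\widetilde F$ has a subsequence to which Lemmas 6–9 apply. It therefore suffices to argue along such a subsequence.

Let $n\equiv3\pmod6$. By Lemmas 6 and 9, $n_a=n/3$ and $S=BN$, where $B$ has unit columns and the $N_a$ are odd. Thus $|S|\ge\rho$ for every word, and $\widetilde F=F=\mathbb E\sqrt{N^TB^2N}$. Averaging $N^TB^2N$ over the signs of the $N_a$ gives $|N|^2$. By Jensen's inequality, $F\le\mathbb E|N|$, with equality only if $B^2=I$. So the three vectors are orthonormal.

For the other classes, Lemmas 6, 7 and 9 give the description in (ii), after a further rotation of size $O(\zeta)$. Moreover, $N_1$ is odd and $|Y_1|\le\sqrt{nD}=o(1)$ for every word. So $|S|\ge1-o(1)$, and again $\widetilde F=F$.

We have shown that $F=\widetilde F$ at the maximizers of $\widetilde F$, while $F\le\widetilde F$ everywhere. The two functions therefore have the same maximum and the same maximizers. Since $S\ne0$ for every word, the optimal encoding is unique. ∎

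**Theorem 2.** *If $n=3m\ge n_0$ with $m$ odd, the optimal quantum value is exactly*

$$\overline{\mathrm P}_Q=\frac12+\frac1{n2^{n+1}}\sum_{i,j,k=0}^m\binom mi\binom mj\binom mk\sqrt{(m-2i)^2+(m-2j)^2+(m-2k)^2}.\tag{25}$$

*For general $n\to\infty$,*

$$\overline{\mathrm P}_Q=\frac12+\sqrt{\frac2{3\pi n}}\left[1+\frac3{20n}+\frac{C_n}{n^2}+O\Big(\frac{\ln n}{n^3}\Big)\right],\qquad C_n=\frac{83}{1120}+\frac9{\pi^4}\mathcal E_*,\tag{26}$$

*where $\mathcal E_*$ depends only on $n$ modulo $6$, as in Table 1.*

*Proof.* Eq. (25) is Eq. (1) for the strategy in Theorem 1(i). For that strategy, Lemma 5 gives $\mathcal E=m_3+O(1/n)$. For the other classes, Lemma 7 gives $\mathcal E$. Since $\max F=\max\widetilde F$, Definition 1 yields Eq. (26). ∎

| $n \bmod 6$ | Distinct measurements | $\mathcal E_*$ | $C_n$ |
|---|---|---|---|
| $3$ | 3 | $m_3$ | $0.43104$ |
| $1$ | 5 | $E_{4/3}$ | $0.35264$ |
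| $5$ | 5 | $E_{8/3}$ | $0.35253$ |
| $0,2,4$ | 5 | $m_2$ | $0.35253$ |

**Table 1.** Optimal strategies for large $n$. The coefficient in the third row exceeds that in the fourth by about $1.5\times10^{-7}$.

## 5. Remark

With two distinct measurements, all the $v_j$ lie in a plane. The central limit argument of Sec. 4.2 then gives $F\le(\sqrt\pi/2+o(1))\sqrt n$. This is a fraction $\pi\sqrt{3/32}\approx0.962$ of the optimal bias. So two measurements suffice for a quantum advantage, as in Ref. [7], but three are needed for the optimal leading term. For large $n\not\equiv3\pmod6$, even four measurements are strictly suboptimal, and so is every strategy with six or more.

Theorem 1 also settles the status of the repeated Pauli codes of Ref. [5] for long words. They are optimal precisely when $n$ is an odd multiple of three. In particular, they fail to be optimal when $6$ divides $n$, although the three bases can then be used equally often.

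As a check on the constants, one may solve Eq. (26) for $C_n$, without the error term, using the right side of Eq. (25). This gives $0.319$, $0.412$ and $0.425$ for $n=3,9,15$, in line with the limit $0.431$.

Our proof uses compactness and gives no explicit $n_0$. Some restriction on $n$ is necessary, since the optimal code for $n=2$ has only two measurements. In case (ii), we determine the angles and the division within each pair only to leading order. For even $n$, we do not determine how the logarithmic surplus is divided between $n_1$ and $n_2$.

## 6. Conclusion

We have determined the structure of the optimal single-qubit random access codes for all sufficiently long words. They use three Pauli measurements when $n\equiv3\pmod6$, which gives an exact formula for the quantum value. In all other cases they use exactly five measurements, clustered around the Pauli axes.

It remains open whether Eq. (25) holds for every odd multiple of three, and what the least admissible $n_0$ is. It would also be interesting to know whether, for each fixed $d>2$, optimal $(n,d)\mapsto1$ strategies use a bounded number of distinct measurements.

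## Appendix A. Comparison of all isotropic limits

We prove Lemma 3. Since $W\ge0$ and $m_2-7\beta/12>2.85$, Eq. (6) allows us to work with $U_\Lambda$ in place of $\widetilde U_\Lambda$. For the same reason, a case is settled once we show that $U_\Lambda<2.8$.

If $L$ contains a plane, then $\Lambda$ has rank at most one, and $U_\Lambda\le2\sum_{k\ge1}k^{-4}<2.2$. Otherwise, we choose coordinates by Hermite reduction, as follows.

- Let $e_3$ point along a shortest nonzero vector of $L$, of length $\sqrt z$. If $L$ contains a line, let $e_3$ point along it and put $z=0$.
- Let $e_2$ point along a shortest nonzero vector of the projection of $L$ onto $e_3^\perp$, of length $\sqrt y$. Among the possible choices of $e_3$, take one that minimizes $y$.
- Let $\sqrt x\,\mathbb Z$ be the set of first coordinates of $L$.

Then $x,y,z\le1$, because $L$ is generated by unit vectors. The usual reduction inequalities give $x\ge\frac34y$ and $y\ge\frac34z$.

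**A product bound.** We have

$$U_\Lambda(\xi)=\int_0^\infty\tau(1-\Theta)\,d\tau,\qquad\Theta=\sum_{t\in\Lambda}e^{-\tau|t|^2}\cos\pi t\cdot\xi.$$

By Poisson summation, $\Theta$ is a Gaussian sum over a translate of $L$, so $\Theta\ge0$. Carry out this sum successively along $e_3$, $e_2$ and $e_1$. By Eq. (8), each one-dimensional sum is smallest for a shift of half a period. Hence $\Theta\ge\vartheta_{\tau/x}(0)\vartheta_{\tau/y}(0)\vartheta_{\tau/z}(0)$. If $z=0$, the first sum is an integral and the last factor is one.

Eq. (8) also shows that $\tau\mapsto\vartheta_\tau(0)$ is a distribution function. Let $T_1,T_2,T_3$ be independent with this distribution. Then

$$U_\Lambda\le M(x,y,z):=\tfrac12\,\mathbb E\max(xT_1,yT_2,zT_3)^2.$$

The function $M$ is symmetric, nondecreasing, convex and homogeneous of degree two. It is also sublinear in $(x^2,y^2,z^2)$. Its values at $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ are $m_1$, $m_2$ and $m_3$.

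We need one more value. Put

$$g(r)=\sum_{k\in\mathbb Z}\frac{(-1)^k}{(r^2+k^2)^2}=\frac{\pi(1+\pi r\coth\pi r)}{2r^3\sinh\pi r}.$$

Then

$$M(1,\tfrac34,\tfrac34)=m_1-\sum_{h\in\mathbb Z^2\setminus0}(-1)^{h_1+h_2}g\big(2|h|/\sqrt3\big)=1.894+1.006-0.105-0.006+0.004-\cdots<2.8.$$

Also $M(\frac{13}{16},\frac{13}{16},\frac34)\le(\frac{13}{16})^2m_3<2.8$. By convexity,

$$M(x,y,z)<2.8\quad\text{if}\quad z\ge\tfrac34\ \text{ and }\ x,y\le1-z/4.\tag{A.1}$$

**The support of $\mu$.** If two of $x,y,z$ are at most $3/4$, we are done. So assume that two of them exceed $3/4$. Then $x,y>9/16$.

Up to sign, each vector in the support is either *polar*, with first coordinate $\sqrt x$, or *equatorial*, with first coordinate zero. We count a vector together with its negative. By isotropy, the polar vectors have total mass $1/(3x)$. Their components in $e_1^\perp$ have length $\sqrt{1-x}$ and mean zero. If $x<1$, there are thus at least two polar vectors, and their difference shows that $z\le4(1-x)$.

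Since $(1-x)/(3x)<1/3$, the equatorial vectors must span $e_1^\perp$. Their second coordinates lie in $\sqrt y\,\mathbb Z$. Up to sign, they are therefore among $e_3$ and $w^\pm=(0,\sqrt y,\pm\sqrt{1-y})$. If $w^+$ and $w^-$ are distinct and both occur, then $z\le4(1-y)$.

*Case 1: some polar vector has a nonzero second coordinate.* Then two polar vectors have different second coordinates, so $y\le4(1-x)$. If $z\le3/4$, then

$$(x,y,z)\le y\,(\tfrac34,1,\tfrac34)+(1-y)(1,0,\tfrac34),$$

and $M<2.8$. If $z>3/4$ and two distinct vectors $w^\pm$ occur, Eq. (A.1) applies.

In the remaining situation, the equatorial vectors are $e_3$ and one other vector $w$. Then $z=1$, $x\le3/4$ and $y>3/4$. Choose the sign of $w$ so that $0\le e_3\cdot w<1/2$. The vectors $e_3$ and $w$ generate $L\cap e_1^\perp$.

A difference of two polar vectors has squared length below $7/4$, so it is $\pm e_3$, $\pm w$ or $\pm(e_3-w)$. A difference of length one would give two shortest vectors at an angle of $60^\circ$, contrary to the minimality of $y$. So there are exactly two polar vectors, and they differ by $e_3-w$.

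After sign changes, the support thus consists of four vectors with $w_1+w_2+w_3+w_4=0$. Write isotropy as $\sum_ip_iw_iw_i^T=I$, where $0<p_i\le1$ and $\sum_ip_i=3$. Apply this identity to $w_j$. Since the linear relation is unique, we get $p_i\,w_i\cdot w_j=p_j-1$ for $i\ne j$. Hence $p_j(1-p_j)$ is independent of $j$. This forces $p_j=3/4$ and $w_i\cdot w_j=-1/3$. We have reached the *regular tetrahedron*, treated below.

*Case 2: all polar vectors have second coordinate zero.* Isotropy now determines $\mu$. The vectors $(\sqrt x,0,\pm\sqrt{1-x})$ share the mass $1/(3x)$ equally. The vectors $w^\pm$ share the mass $1/(3y)$ equally. The rest of the mass is at $e_3$. Since $\mu\ne\mu_0$, the number $\epsilon=2-x-y$ is positive.

If $e_3$ has no mass, then $1/x+1/y=3$. So $x,y<1$ and one of them is at most $2/3$. Then $z>3/4$, and Eq. (A.1) applies.

Otherwise $e_3\in L$, so $z=1$ or $z\le1/4$. If $z=1$, then $2\sqrt{1-x}$ and $2\sqrt{1-y}$ are integers, so $\{x,y\}=\{1,\frac34\}$. This is a *regular hexagon with its axis*, treated below.

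If $z\le1/4$, then $x,y>3/4$ and $z^2\le z/4\le\epsilon$. Sublinearity gives

$$M\le m_1\max(x,y)^2+(m_2-m_1)\min(x,y)^2+(m_3-m_2)z^2\le m_2-1.11\cdot\tfrac74\epsilon+0.85\,\epsilon<m_2-\epsilon.$$

Expanding the quadratic form $W$ about $\mu_0$, we have

$$W(\mu)=\frac7{12}-\frac{35}{12}\int\Big(1-\sum_aw_a^4\Big)d\mu+W(\mu-\mu_0).\tag{A.2}$$

Here the integral equals $2\epsilon/3$, so $W\ge\frac7{12}-\frac{35}{18}\epsilon$. Since $35\beta/18<1$, the lemma holds in this case.

**The tetrahedron.** Here $\Lambda=\frac{\sqrt3}2\{k\in\mathbb Z^3:k_1+k_2+k_3\text{ even}\}$. Put $q=e^{-3\tau/2}$. The twelve shortest vectors contribute $4q(c_1c_2+c_1c_3+c_2c_3)$ to $\Theta$ for some $c_a\in[-1,1]$, which is at least $-4q$. There are six vectors with $|k|^2=4$, and at most $30i$ with $|k|^2=2i$. Hence $\Theta\ge1-5q$ for $\tau\ge2$, and

$$U_\Lambda\le2+5\int_2^\infty\tau e^{-3\tau/2}d\tau<2.5.$$

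**The hexagon with its axis.** Here $\Lambda$ is the orthogonal sum of $\mathbb Z$ and a hexagonal lattice of minimal squared length $4/3$. Put $q=e^{-4\tau/3}$. The cosines over each sixfold rotation orbit sum to at least $-3$. For $\tau\ge3/2$, the hexagonal factor of $\Theta$ is therefore at least

$$1-3q-3q^3-3q^4-6q^7-\cdots\ge1-3.1q.$$

The other factor is at least $1-2e^{-\tau}$. Thus

$$U_\Lambda\le\frac98+\int_{3/2}^\infty\tau\big(2e^{-\tau}+3.1e^{-4\tau/3}-6.2e^{-7\tau/3}\big)d\tau<2.8.$$

This completes the proof of Lemma 3. ∎

## Appendix B. Expansion for regular sequences

We prove Lemma 5 by evaluating the terms of Eq. (4). The remainder there already has the required convergence property.

**The term $W$.** For every smooth even function $g$, we have $\int g\,d(\mu_v-\mu_0)=O(\zeta)$. Hence $W(\mu_v-\mu_0)=O(\zeta^2)$. On the sphere, $1-\sum_{a'}w_{a'}^4=2|w-e_a|^2+O(|w-e_a|^4)$. Eqs. (A.2) and (13) now give

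$$W(\mu_v)=\frac7{12}-\frac{35s}{6n}+O(D/n+\zeta^2).\tag{B.1}$$

**The integral.** Put $t_k=B^{-1}k$ and fix a small constant $c>0$. Divide space into the cells $B^{-1}(k+[-\frac12,\frac12]^3)$. By Lemma 2(i) and the decay of $\kappa$, the cells with $|k|>c/\delta$ contribute $O(\delta^8)$. In the other cells, $\phi$ is exponentially small outside the ball $|t-t_k|\le c$, by the estimate in the proof of Lemma 4. It remains to study

$$I_k=\omega_n\int_{|h|\le c}\kappa(t_k+h)\phi(t_k+h)\,dh,\qquad0<|k|\le c/\delta.$$

Let $\theta_j=k\cdot u_j$, $q=\sum_j\theta_j^2$ and $g(y)=\ln\cos\pi y$. Write

$$\phi(t_k+h)=\phi(t_k)\exp\big(-\pi^2n|h|^2/6+R_{\rm o}(h)+R_{\rm e}(h)\big),$$

with $R_{\rm o}$ odd and $R_{\rm e}$ even in $h$. Taylor's formula gives

$$R_{\rm o}=\sum_j\theta_j\,g'(h\cdot v_j)+O\Big(|h|\sum_j|\theta_j|^3\Big),\qquad R_{\rm e}=O\big((1+q)|h|^2+n|h|^4\big).$$

The $\theta_j$ sum to zero in each group, so we may subtract $g'(h\cdot Be_a)$ from $g'(h\cdot v_j)$ for $j\in G_a$. Hence

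$$R_{\rm o}=O\big((\sqrt{q\operatorname{tr}\Gamma}+q)|h|\big).$$

Put $h=x/\sqrt n$. For small $c$ and large $n$, we have $|R_{\rm o}|+|R_{\rm e}|\le(q+|x|^2)/2$. Also $|\phi(t_k)|\le e^{-\pi^2q/2}$. After symmetrizing the integrand in $h$, we obtain

$$n\,\big|I_k-\kappa(t_k)\phi(t_k)\big|\le C|k|^{-20}e^{-q}(1+q\operatorname{tr}\Gamma).\tag{B.2}$$

If $k_3=0$, then $q\le|k|^2D$. If $k_3\ne0$, then $s\le2q+2|k|^2D$. In either case, the right side is $O(|k|^{-18}(1+Ds))$. These errors therefore contribute $O(1+Ds)$ to $r$.

Suppose now that $Ds\to0$. We check that $n(I_k-\kappa(t_k)\phi(t_k))$ converges for each $k$. If $k_3\ne0$ and $s_\infty=\infty$, it tends to zero by Eq. (B.2). Otherwise, reading $0\cdot\infty$ as $0$, we have $q\to k_3^2s_\infty$ and

$$\phi(t_k)\to(-1)^{k\cdot\mathbf n}e^{-\pi^2k_3^2s_\infty/2},\qquad\sqrt n\,R_{\rm o}\to-\pi^2k_3s_\infty x_3,$$

$$nR_{\rm e}=-\frac{\pi^2}2x^T\Delta_\infty x-\frac{\pi^4}{36}\sum_ax_a^4-\frac{\pi^4}2\sum_j\theta_j^2(x\cdot v_j)^2+o(1).$$

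The Gaussian mean of the last sum depends only on $q$. By dominated convergence in $x$ and in $k$, the total contribution to $r$ converges. Its limit depends only on $\Delta_\infty$, $s_\infty$ and the parity of $n$.

**The positions of the peaks.** We restore the terms $|k|>c/\delta$ at a cost $O(\delta^8)$. Let $\dot\kappa$ be the derivative of $\kappa$ with respect to $|t|^2$. Since $|t_k|^2=k^T(I+Z)k$, Eq. (10) gives

$$\hat\psi(0)-\sum_{k\ne0}\kappa(t_k)\phi(t_k)=\mathbb E\widetilde U(\mathbf n+Y)+\operatorname{tr}(ZT)+O(\zeta^2),\qquad T=-\sum_{k\ne0}\dot\kappa(k)\phi(t_k)\,kk^T.$$

The matrix $T$ tends to a diagonal matrix $T^\infty$ with $T^\infty_{11}=T^\infty_{22}$, determined by $s_\infty$ and the parity of $n$.

If $s_\infty<\infty$, Eq. (13) gives $n\operatorname{tr}(ZT)\to3s_\infty T^\infty_{11}$. This contribution and all multiples of $s$ can be included in $r$.

Let $s_\infty=\infty$. For $k_3=0$, the number $\phi(t_k)$ is within $O(|k|^2D)$ of its limit. For $k_3\ne0$ and $|k|\le c/\delta$, we have $|\phi(t_k)|\le e^{-q}=O(|k|^4s^{-2})$. Hence

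$$T-T^\infty=O(D+s^{-2}+\delta^4).$$

To find $T^\infty$, consider the lattice $\sqrt{1+z}\,\mathbb Z^2\times\{0\}$ for small $z$, at the point $\xi=(1,1,0)/\sqrt{1+z}$. There $\widetilde U_\Lambda=U_\Lambda=m_2(1+z)^{-2}$. Differentiating at $z=0$ gives $T^\infty=\operatorname{diag}(-m_2,-m_2,0)$. By Eq. (13),

$$n\operatorname{tr}(ZT)=-3m_2s+O(Ds+s^{-1}+n\zeta^2).$$

Together with Eq. (B.1), this produces the term $-\lambda s/n$.

Finally, $n\delta^8=O(nD^2+n\zeta^4)$. All the errors collected above are therefore $O(1)+o(s+nD)$. When $s+nD=O(\ln n)$, they tend to zero, apart from the convergent contributions already identified. This proves Lemma 5. ∎

## References

[1] A. Tavakoli, J. Kaniewski, T. Vértesi, D. Rosset and N. Brunner, Self-testing quantum states and measurements in the prepare-and-measure scenario, *Phys. Rev. A* **98**, 062307 (2018).

[2] A. de Oliveira Junior, S. Zamora, J. B. Brask, R. Chaves and A. Tavakoli, Quantum prepare-and-measure scenarios: concepts and methods, arXiv:2610.20725.

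[3] S. Wiesner, Conjugate coding, *SIGACT News* **15**(1), 78 (1983).

[4] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, Dense quantum coding and quantum finite automata, *J. ACM* **49**, 496 (2002).

[5] A. Ambainis, D. Leung, L. Mančinska and M. Ozols, Quantum random access codes with shared randomness, arXiv:0810.2937.

[6] A. Tavakoli, A. Hameedi, B. Marques and M. Bourennane, Quantum random access codes using single $d$-level systems, *Phys. Rev. Lett.* **114**, 170502 (2015).

[7] A. Ambainis, D. Kravchenko, S. Sazim, J. Bae and A. Rai, Quantum advantages in $(n,d)\mapsto1$ random access codes, *New J. Phys.* **26**, 123023 (2024); arXiv:1510.03045.

[8] M. Farkas, N. Miklin and A. Tavakoli, Simple and general bounds on quantum random access codes, arXiv:2312.14142.

[9] M. Farkas and J. Kaniewski, Self-testing mutually unbiased bases in the prepare-and-measure scenario, *Phys. Rev. A* **99**, 032316 (2019).

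[10] L. Mančinska and S. A. L. Storgaard, The geometry of Bloch space in the context of quantum random access codes, arXiv:2106.00155.

[11] S. Tan and S. A. Jafar, Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes, arXiv:2607.10414.

[12] U. Haagerup, The best constants in the Khintchine inequality, *Studia Math.* **70**, 231 (1981).

[13] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976).

[14] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.* **8**, 197 (1977).

[15] J. M. Borwein, M. L. Glasser, R. C. McPhedran, J. G. Wan and I. J. Zucker, *Lattice Sums Then and Now* (Cambridge University Press, 2013).

[16] L. Bétermin and H. Knüpfer, On Born's conjecture about optimal distribution of charges for an infinite ionic crystal, *J. Nonlinear Sci.* **28**, 1629 (2018).
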